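# Anderson transition at the effective dimension in long-range models with self-affine Gaussian disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations of the on-site disorder change the number of resonances that long-range hopping can produce. Roy, Basu and Khaymovich expressed this change through an effective dimension $d_{\rm eff}$, which they used to estimate finite-size fractal dimensions. We ask whether $d_{\rm eff}$ fixes the spectral type of the infinite system. We consider a Gaussian potential on $\mathbb Z^d$ with stationary increments and power spectrum of order $|p|^{-d-2h}$, $0<h<1$, for which $d_{\rm eff}=d-h$. For Gaussian translation-invariant hopping decaying as $R^{-a}$, $a>d/2$, we prove that the transition lies exactly at $a=d_{\rm eff}$, in every dimension and at every fixed disorder strength. Almost surely, the spectrum is pure point for $a>d_{\rm eff}$, purely singular continuous at $a=d_{\rm eff}$, and purely continuous for $a<d_{\rm eff}$. The envelope of every localized state decays with the exact exponent $a-d_{\rm eff}$. Localization for $a>d_{\rm eff}$ holds more generally for any bounded hopping that is independent of the potential and has this decay in mean square.

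*Introduction –* The localization of a particle with hopping $J_R\sim R^{-a}$ is usually decided by counting resonances [1,2]. For independent on-site energies, the count puts the transition at $a=d$. On the rigorous side, localization is known for $a>d$ at strong disorder [3]; see [4] for recent extensions. At arbitrary disorder strength it has been proved for one-dimensional models with $a>8$ [5], and recently with $a>3/2$ [6]. All these results concern absolutely summable hopping. Localization at $a<d$ has been found for fully correlated hopping, where it relies on the special structure of the kinetic term [7].

Correlated potentials have mostly been studied with short-range hopping. In particular, chains with self-affine potentials have been treated by numerics and scaling arguments [8,9]. Roy, Basu and Khaymovich [10] combined such potentials with power-law hopping. They proposed a heuristic resonance count in which the disorder strength depends on distance, and read off an effective dimension $d_{\rm eff}$ from the resulting level spacing.

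In this Letter we ask whether $d_{\rm eff}$ replaces $d$ as the exact localization threshold on the infinite lattice. The count alone cannot decide this. At weak disorder the potential is almost flat over large regions, where perturbation theory in the hopping fails. The resonant sites also come in clusters, so their mean number might not be typical. We prove that the answer is nevertheless yes, for all dimensions, energies and disorder strengths.

The proofs build on several known ideas: the Simon–Wolff criterion [11], decoupling by high barriers [5,6,12], averaging over a collective coordinate of a Gaussian potential [13], the resonant delocalization of Aizenman and Warzel [14], and a two-site estimate in the spirit of Minami [15]. The main new step is to count resonances between whole shells of the lattice, using rigid shifts of their spectra.

*Resonance counting with correlated disorder –* Let $d\ge1$, $0<h<1$ and $a'=d/2+h$. Let $F$ be an even measurable function on $[-\pi,\pi]^d$ with $F(p)\asymp|p|^{-2a'}$, where $\asymp$ denotes two-sided bounds with positive constants. The potential is the real centered Gaussian field on $\mathbb Z^d$ with $\varepsilon_0=0$ and
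$$
\mathbb E(\varepsilon_n-\varepsilon_m)^2=\int|e^{ipn}-e^{ipm}|^2F(p)\,\frac{d^dp}{(2\pi)^d}\asymp|n-m|^{2h}. \tag{1}
$$
The disorder strength is included in $F$ and is arbitrary. The Hamiltonian $H=\varepsilon+J$, with bounded Hermitian $J$, is self-adjoint on the domain of $\varepsilon$.

Following [10], the $R^d$ sites within distance $R$ fill an energy window of width $W_R\asymp R^h$. Up to a constant, their level spacing is
$$
\delta_R=R^{-d_{\rm eff}},\qquad d_{\rm eff}=d-h=\tfrac32d-a'. \tag{2}
$$
The expected number of resonances at this distance is $J_R/\delta_R\sim R^{-\kappa}$, where
$$
\kappa=a-d_{\rm eff}.
$$

For $d=1$ and $F\propto|p|^{-2a'}$, the field (1) is the $N\to\infty$ limit of $N^{h}(\epsilon_n-\epsilon_0)$, where $\epsilon$ is the Gaussian version of the $N$-site potential of [10]. We thus hold fixed the amplitude that is called $W_{\rm eff}$ in [10] and vanishes there as $N^{-h}$. We make no claim about the finite-size fractal dimensions in that other limit.

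*Position of the transition –* Our first result needs neither randomness nor translation invariance of the hopping.

**Theorem 1.** *Let $J$ be bounded, Hermitian and independent of $\varepsilon$. Suppose that, for some $a>d_{\rm eff}$,*
$$
\sup_m\sum_{n:\,|n-m|\ge R}|J_{mn}|^2\le CR^{d-2a}\qquad(R\ge1). \tag{3}
$$
*Then almost surely $H$ has simple pure point spectrum, and every eigenfunction satisfies $\sum_{|n|\ge R}|\psi(n)|^2\le R^{-2\kappa+o(1)}$.*

Both the threshold and the exponent are attained by the translation-invariant hopping of [10]:
$$
J_{mn}=\frac{j_{m-n}}{|m-n|^a}\quad(m\ne n),\qquad J_{nn}=0,\qquad j_{-r}=\overline{j_r}. \tag{4}
$$
Apart from this symmetry, we take the $j_r$ to be i.i.d. standard Gaussians, real or complex, independent of $\varepsilon$. We need $a>d/2$ for the rows of $J$ to be square summable. In that range the symbol of $J$ is almost surely continuous by Kolmogorov's criterion, so $J$ is bounded. The law of large numbers gives (3) with a random constant.

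**Theorem 2.** *For the hopping (4) with fixed $a>d/2$, the following hold almost surely.*

*(i) If $a>d_{\rm eff}$, the spectrum is simple and pure point, and every eigenfunction satisfies*
$$
\limsup_{|n|\to\infty}\frac{\ln|\psi(n)|}{\ln|n|}=-(a-d_{\rm eff}).
$$

*(ii) If $a=d_{\rm eff}$, the spectrum is purely singular continuous.*

*(iii) If $a<d_{\rm eff}$, there are no eigenvalues.*

Cases (ii) and (iii) occur for every $h$ when $d\ge2$, and for $a'<1$ when $d=1$. The theorems have three direct consequences.

- For $\max(d_{\rm eff},d/2)<a\le d$, all states are localized although the hopping (4) has random signs and is not summable.
- Nearest-neighbor hopping satisfies (3) for every $a$. It therefore gives pure point spectrum even when $d_{\rm eff}>2$. The effective dimension governs the long-range transition, but it does not produce a short-range one.
- Every bounded operator satisfies (3) with $a=d/2$. Hence, for $d=1$ and $1<a'<3/2$, *every* bounded Hermitian hopping independent of $\varepsilon$ gives pure point spectrum, with no decay assumption.

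The next three sections outline the mechanisms. Complete proofs are in the Appendices.

*Localized phase –* At a given scale $R$, with probability bounded away from zero, the potential exceeds $R^h$ on an entire shell around the origin. These barriers divide the lattice into concentric wells. We diagonalize each well exactly and need no information about its eigenstates.

Raising the potential on a shell of radius $R$ by a constant of order $R^h$ costs only a bounded Gaussian action. Such a shift moves all levels of the shell together and leaves its eigenvectors unchanged. Averaging over the shifts of two shells $X,Y$ gives, up to logarithms,
$$
\big\||H_X-E|^{-1/2}J_{XY}|H_Y-E|^{-1/2}\big\|\lesssim\frac{\|J_{XY}\|_{\rm HS}}{W_R}\lesssim\frac{R^{d-a}}{R^h}=\frac{J_R}{\delta_R}. \tag{5}
$$
The Hilbert–Schmidt norm does not depend on the basis. This is why the count made for single sites survives arbitrary hybridization inside the wells. For $\kappa>0$, the expansion in the couplings between distant shells converges (Appendix C).

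*Delocalized phase –* Suppose that an eigenstate decays faster than $J_R/\delta_R$. Translation invariance then supplies about $R^{d_{\rm eff}}$ sites within distance $R$ whose Green's functions resemble the one at the origin. Varying the single amplitude $j_n$ shows that such a site $n$ is typically coupled to the origin with strength at least of order $R^{-a}$.

With probability bounded away from zero, one of these sites is resonant to within $\delta_R$. It then carries an amplitude at least of order $J_R/\delta_R$, contradicting the assumed decay. For $\kappa\le0$ this excludes all normalizable states (Appendix D).

*Critical line –* At $\kappa=0$ all scales contribute equally to the count. However, a barrier extending from $R$ to $LR$ suppresses the leakage to infinity by a factor $L^{-d_{\rm eff}}$. For any fixed $L$, such a barrier has a probability bounded below uniformly in $R$. This excludes absolutely continuous spectrum (Appendix E).

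*Conclusions and outlook –* For the potential (1) and the hopping (4), resonance counting with a distance-dependent bandwidth is exact. It gives both the transition $a=d_{\rm eff}$ and the envelope exponent of the localized states, with no small parameter.

We have not determined whether the continuous spectrum at $a<d_{\rm eff}$ is absolutely continuous. It also remains open how the localization length diverges as the disorder strength tends to zero. That divergence would connect the present results with the finite-size fractal phases proposed in [10].

## Appendix A: Collective shifts and barriers of the correlated potential

Throughout, $e_n$ is the basis vector at site $n$ and $1_X$ is the projection onto a set $X$. The constants $c,C$ do not depend on the length scale. Fix a smooth function $0\le\chi\le1$ with $\chi(x)=1$ for $|x|\le1$ and $\chi(x)=0$ for $|x|\ge2$. Put $\chi_R(n)=\chi(n/R)$.

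Let $\mathbb P_\tau$ be the law of $V=\varepsilon+t$, where $t\sim\mathcal N(0,\tau^2)$ is an independent constant. For $\tau=\infty$ we give $t$ Lebesgue measure and write $\mu=\mathbb P_\infty$. This $\sigma$-finite measure is translation invariant because $\varepsilon$ has stationary increments.

For real functions $f,g$ that are constant outside a finite set, define
$$
\hat f(p)=\sum_n\big(f(n)-f(\infty)\big)e^{ipn},\qquad \langle f,g\rangle_*=\int\frac{\overline{\hat f}\,\hat g}{F}\,\frac{d^dp}{(2\pi)^d}.
$$

**Lemma 1.** *Let $f_1,\dots,f_k$ be such functions, and suppose that $\Gamma_{ij}=\langle f_i,f_j\rangle_*+f_i(0)f_j(0)/\tau^2$ is invertible. If $\tau=0$, require $f_i(0)=0$ and omit the last term.*

*(a) Under $\mathbb P_\tau$, $V=V^\circ+\sum_is_if_i$, where $s\sim\mathcal N(0,\Gamma^{-1})$ is independent of $V^\circ$. In particular, the density of $s$ is at most $\prod_i\Gamma_{ii}^{1/2}$.*

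*(b) For $k=1$ and $\tau<\infty$, every event $\mathcal A$ satisfies $\mathbb P_\tau(V+f_1\in\mathcal A)\le e^{\Gamma/2}\,\mathbb P_\tau(V\in\mathcal A)^{1/2}$.*

*(c) For $R\ge1/2$, $\|\chi_R\|_*\le CR^{-h}$.*

*Proof.* Write $\varepsilon_n=\xi(e^{ipn}-1)$. Here $\xi$ is the isonormal process on the real Hilbert space of functions $u\in L^2(F\,d^dp/(2\pi)^d)$ with $u(-p)=\overline{u(p)}$.

For finite $\tau$, the variables $\ell_i=\xi(\hat f_i/F)+f_i(0)t/\tau^2$ have covariance $\Gamma$, and ${\rm Cov}(\ell_i,V_n)=f_i(n)$. Taking $s=\Gamma^{-1}\ell$ proves (a). For $\tau=\infty$, apply this argument to the increments and absorb $\sum_is_if_i(0)$ into $t$.

Shifting $s$ by one has a Radon–Nikodym derivative with second moment $e^\Gamma$. Cauchy–Schwarz gives (b).

For an integer $q\ge a'$ we have $|p|^{2a'}\le R^{-2a'}(1+|Rp|^{2q})$. The $q$th finite differences of $\chi_R$ are $O(R^{-q})$. Parseval's identity therefore gives $\|\chi_R\|_*^2\le CR^{d-2a'}=CR^{-2h}$. ∎

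We will use three further bounds, for distinct $0,n,m$:
$$
\begin{gathered}
\mathbb E\max_{|n|\le R}|\varepsilon_n|\le CR^h,\qquad \mu(|V_0|,|V_n|\le K)\le C_K|n|^{-h},\\
\mu(|V_0|,|V_n|,|V_m|\le K)\le C_K|n|^{-h}\min(|m|,|n-m|)^{-h}.
\end{gathered}\tag{A1}
$$
The first is Dudley's entropy bound, and the second follows from (1). For the third, apply Lemma 1 to a translate of $\chi_r$ centered at $m$, with $2r=\min(|m|,|n-m|)$. This function vanishes at $0$ and at $n$.

**Lemma 2.** *Almost surely there are powers of two $R_1<R_2<\cdots$ with $R_{k+1}\ge16R_k$ and $\ln R_{k+1}/\ln R_k\to1$, such that $\varepsilon_n\ge R_k^h$ whenever $R_k\le|n|\le5R_k$.*

*Proof.* With probability at least $1/2$, $|\varepsilon_n|\le KR^h$ for all $|n|\le5R$, where $K$ is a constant. Apply Lemma 1(b) to $(K+2)R^h(\chi_{5R}-\chi_{R/2})$. It shows that $\varepsilon\ge2R^h$ on the shell $R\le|n|\le5R$ with probability at least $2c_0>0$, uniformly in $R$.

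For a large integer $k$, put $m=\lfloor\sqrt k\rfloor$ and consider the scales $R=2^{k+3mi}$, $1\le i\le k^{1/4}$. Split $\varepsilon=\varepsilon^R+Z^R$, where $\varepsilon^R$ is the contribution of the momenta $2^{-m}\le R|p|\le2^m$. These bands are disjoint, so the fields $\varepsilon^R$ are independent.

With $\theta=\min(h,1-h)$ and $|n|,|n'|\le5R$,
$$
\mathbb E(Z^R_n-Z^R_{n'})^2\le C\min\big(|n-n'|^{2h},\,R^{2h}2^{-2\theta m}\big)\le C|n-n'|^hR^h2^{-\theta m}.
$$
By Dudley's bound, $\max_{|n|\le5R}|Z^R_n|>R^h/2$ has probability at most $C2^{-\theta m/2}$. Hence $\varepsilon^R\ge\frac32R^h$ on the shell with probability at least $c_0$.

The probability that none of these scales carries a barrier is therefore at most
$$
(1-c_0)^{\lfloor k^{1/4}\rfloor}+Ck^{1/4}2^{-\theta m/2}.
$$
This is summable in $k$. By Borel–Cantelli, for all large $k$ there is a barrier scale between $2^k$ and $2^{k+3k^{3/4}}$. Choose the sequence recursively. ∎

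## Appendix B: From a fixed energy to the eigenstates

We need a version of the Simon–Wolff argument [11] that keeps track of decay. Fix a bounded Hermitian $J$ and a Borel linear subspace $\mathcal X\subset\ell^2$. Call $E$ *regular at $m$* if $(H-E)g=e_m$ has a solution $g\in\mathcal X$.

At a regular energy, the spectral theorem gives $g(m)=\lim_{\eta\downarrow0}(H-E-i\eta)^{-1}_{mm}$. This boundary value of a nonzero Herglotz function vanishes only on a Lebesgue-null set of energies.

**Lemma 3.** *(a) Suppose that for every $m$, almost surely almost every $E$ is regular at $m$. Then almost surely the spectrum is simple and pure point, and all eigenfunctions lie in $\mathcal X$.*

*(b) Suppose that for every $m$, almost surely almost no $E$ is regular at $m$. Then almost surely no eigenfunction lies in $\mathcal X$.*

*Proof.* Adding a constant to $H$ affects none of these statements. We may therefore use $\mathbb P_1$, write $V=V^\circ+se_m$ by Lemma 1, and condition on $V^\circ$. Let $\nu_s$ be the spectral measure of $e_m$. Spectral averaging [11] states that $\int\nu_s\,ds$ is Lebesgue measure. Hence any Lebesgue-null set independent of $s$ is $\nu_s$-null for almost every $s$.

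Let $Z$ be the set of $E$ for which some $\psi\in\mathcal X$ has $\psi(m)=1$ and $(H-E)\psi\in\mathbb Ce_m$. This set does not depend on $s$. Each point of $Z$ is either regular or an eigenvalue with an eigenfunction in $\mathcal X$. Almost every regular energy lies in $Z$, by the remark above.

In case (b), $Z$ is Lebesgue-null, so $\nu_s(Z)=0$. An eigenfunction in $\mathcal X$ with $\psi(m)\ne0$ would give an atom of $\nu_s$ in $Z$. Since $m$ is arbitrary, (b) follows.

In case (a), $\nu_s$ is carried by $Z$. At a regular energy $\int(\lambda-E)^{-2}d\nu_s(\lambda)<\infty$, so $\nu_s([E-r,E+r])=O(r^2)$. Such energies form a $\nu_s$-null set. Thus $\nu_s$ is carried by eigenvalues having an eigenfunction in $\mathcal X$.

Finally, the eigenvalues having an eigenfunction that vanishes at $m$ form a countable set independent of $s$. This set is $\nu_s$-null. A degenerate eigenvalue would belong to it for every $m$, while being an atom of the spectral measure of some $e_m$. This proves simplicity. ∎

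## Appendix C: Resonance counting between shells

Here we prove Theorem 1. Condition on $J$ and fix $E\in\mathbb R$.

A *shell* is a set $X=\{r_X\le|n|<r'_X\}$ whose radii $1\le r_X<r_X'$ are powers of two. Two shells are *separated* if the inner radius of one is at least twice the outer radius of the other. Let $H_X$ be the restriction of $H$ to $X$, and put $A_X=|H_X-E|^{-1/2}$, extended by zero outside $X$.

**Lemma 4.** *For each power of two $\varrho$, let a list of at most $C(\ln\varrho)^C$ deterministic matrices $T$ be given. Almost surely, uniformly over this list and over shells in $\{|n|<\varrho\}$,*
$$
\|A_XT\|_{\rm HS}^2\le\varrho^{o(1)}\frac{\|T\|_{\rm HS}^2}{r_X^h},\qquad
\|A_XTA_Y\|_{\rm HS}^2\le\varrho^{o(1)}\frac{\|T\|_{\rm HS}^2}{r_X^hr_Y^h},
$$
*where $X$ and $Y$ are separated in the second bound.*

*Proof.* The function $f_X=\chi_{r'_X}-\chi_{r_X/2}$ equals one on $X$. It vanishes at the origin and on every shell separated from $X$, and $\|f_X\|_*\le Cr_X^{-h}$.

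Apply Lemma 1 to $f_X,f_Y$. It gives $H_X=H_X^\circ+s_1$ and $H_Y=H_Y^\circ+s_2$, where $(s_1,s_2)$ is independent of $H^\circ$ and has density at most $C(r_Xr_Y)^{-h}$. Using $f_X$ alone gives a single shift with density at most $Cr_X^{-h}$.

In particular, $H_X$ has an eigenvalue within $\varrho^{-2d}$ of $E$ with probability $O(\varrho^{-d})$. By (A1), $\|H_X-E\|>\varrho^2$ has probability $O(\varrho^{-1})$. There are $O(\ln^2\varrho)$ shells. Hence almost surely, for large $\varrho$, all of them satisfy $A_X^2=\phi(H_X-E)$, where
$$
\phi(x)=|x|^{-1}\,1\{\varrho^{-2d}\le|x|\le\varrho^2\},\qquad\int\phi\le C\ln\varrho .
$$
In the eigenbases of $H_X^\circ$ and $H_Y^\circ$, the second squared norm then equals
$$
\sum_{i,j}|T_{ij}|^2\,\phi(\lambda_i+s_1-E)\,\phi(\lambda'_j+s_2-E).
$$
The mean of this sum is at most $C(\ln\varrho)^2(r_Xr_Y)^{-h}\|T\|_{\rm HS}^2$. The first norm is treated in the same way with one shift. Markov's inequality, with a sufficiently large power of $\ln\varrho$, and Borel–Cantelli finish the proof. ∎

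The lemma covers all shells at once, so it applies to shells chosen according to the potential. With $R_k$ from Lemma 2, the two *blocks of level $k$* are the *wall* $\{2R_k\le|n|<4R_k\}$ and the *well* $\{4R_k\le|n|<2R_{k+1}\}$. For blocks of levels $k\le l$ we take $\varrho=2R_{l+1}=R_l^{1+o(1)}$. Note that $R_{k+1}\le R_kR_l^{o(1)}$ uniformly in $k\le l$.

**Single blocks.** Let $Y$ have level $l$. Taking $T=1_Y$, and then $T=1_YJe_m$ for a fixed site $m$, gives
$$
\|A_Y\|\le R_l^{d_{\rm eff}/2+o(1)},\qquad\|A_YJe_m\|\le R_l^{d_{\rm eff}/2-a+o(1)}. \tag{C1}
$$

**Non-adjacent blocks.** Distinct non-adjacent blocks $X,Y$ of levels $k\le l$ are separated and lie at distance at least $R_l$. By (3), $\|1_XJ1_Y\|_{\rm HS}^2\le C|X|R_l^{d-2a}$. Therefore
$$
\|A_XJA_Y\|\le R_k^{d_{\rm eff}/2}R_l^{d_{\rm eff}/2-a+o(1)}. \tag{C2}
$$

**Adjacent blocks.** Let $Y$ be the wall of level $l$, let $X$ be an adjacent well, and put $R=R_l$. We claim that
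$$
\|A_YJA_X\|\le R^{-\min(h/2,\,\kappa)+o(1)}. \tag{C3}
$$
Set $p=\lceil d/h\rceil$ and $S_q=\{n:{\rm dist}(n,Y)\le qR/p\}$ for $0\le q\le p$. On all these sets $\varepsilon\ge R^h$. For $q<p$, the matrix $T_q=1_{S_q}J1_{X\setminus S_{q+1}}$ has $\|T_q\|_{\rm HS}^2\le CR^{2d-2a}$. Since $r_X=R^{1+o(1)}$, Lemma 4 gives
$$
\|T_qA_X\|\le R^{h/2-\kappa+o(1)}.
$$

Let $B=A_X1_{[-1,1]}(H_X-E)$. Then $\|A_X-B\|\le1$ and $\|(H_X-E)B\|\le1$. Put $y_q=\|1_{S_q}JB\|$. On $X$ we have $(\varepsilon-E)B=(H_X-E)B-JB$, so for large $R$,
$$
\|1_{S_q}B\|\le2R^{-h}(1+y_q).
$$
Splitting $X$ into its parts inside and outside $S_{q+1}$ now gives
$$
y_q\le\|J\|\,\|1_{S_{q+1}}B\|+\|T_qA_X\|\le CR^{-h}(1+y_{q+1})+R^{h/2-\kappa+o(1)}.
$$
By (C1), $y_p\le R^d$. Iterating $p$ times yields $y_0\le C+R^{h/2-\kappa+o(1)}$. Finally, $\|1_YJA_X\|\le\|J\|+y_0$ and $\|A_Y\|^2\le2R^{-h}$. This proves (C3).

**Summation of the series.** Fix $0<\sigma<\kappa$ and let $\Omega=\{|n|\ge2R_{k_0}\}$. On $\Omega$ define the block-diagonal matrices
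$$
A=\bigoplus_X A_X,\qquad S=\bigoplus_X{\rm sgn}(H_X-E).
$$
Let $\mathcal K$ have off-diagonal blocks $A_XJA_Y$ and zero diagonal blocks. Let $w$ multiply the blocks of level $k$ by $R_k^{d_{\rm eff}/2+\sigma}$.

By (C2), a block of $w\mathcal Kw^{-1}$ joining non-adjacent blocks of levels $k\le l$ has norm at most $R_l^{\sigma-\kappa+o(1)}$. For adjacent blocks the weights change (C3) only by a factor $R_l^{o(1)}$. Hence, for large $k_0$,
$$
\|w\mathcal Kw^{-1}\|\le C\sum_{l\ge k_0}l\,R_l^{-c}\le\tfrac12 .
$$

For $m\notin\Omega$ put $b=1_\Omega Je_m$. By (C1), $wAb\in\ell^2$. Since $S$ is unitary, we may define
$$
v=w^{-1}(S+w\mathcal Kw^{-1})^{-1}wAb,\qquad u=Av .
$$
By (C1), the part of $u$ at level $l$ has norm at most $R_l^{-\sigma+o(1)}$. Multiplying $(S+\mathcal K)v=Ab$ by $A_X^{-1}$ on each block gives $(H_\Omega-E)u=b$. As $J$ is bounded, $u$ lies in the domain of $H$.

Thus $\psi_m=e_m-u$ satisfies $(H-E)\psi_m=0$ on $\Omega$. The operator $H-E$ maps the span of the $\psi_m$, $m\notin\Omega$, into $\ell^2(\Omega^c)$. These two spaces have the same finite dimension, so the map is onto unless $E$ is an eigenvalue.

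Any given site $m$ lies outside $\Omega$ for large $k_0$. Unless $E$ is an eigenvalue, we therefore obtain a solution of $(H-E)g=e_m$ with $\|1_{|n|\ge R}\,g\|\le R^{-\sigma+o(1)}$. The solution is unique, so we may let $\sigma\uparrow\kappa$.

Eigenvalues are countable. By Fubini's theorem, Lemma 3(a) applies with
$$
\mathcal X=\{g\in\ell^2:\|1_{|n|\ge R}\,g\|\le R^{-\kappa+o(1)}\}.
$$
This proves Theorem 1. ∎

## Appendix D: Contribution of distant resonances

Consider the hopping (4), and let
$$
\mathcal X=\{\psi\in\ell^2:|n|^\kappa\psi(n)\to0\}.
$$
We show that almost surely no eigenfunction lies in $\mathcal X$. For $\kappa\le0$ we have $\mathcal X=\ell^2$, so there are no eigenvalues. For $\kappa>0$, this statement and Theorem 1 give Theorem 2(i).

Include the variables $j_r$ in $\mu$. Both $\mu$ and $\mathcal X$ are invariant under the translations $(U_n\psi)(m)=\psi(m-n)$. Write $H=V+J$, so that zero energy for $H$ is the energy $-t$ for $\varepsilon+J$. Zero is an eigenvalue only on a $\mu$-null set, which we discard.

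Let $g_n$ be the solution of $Hg_n=e_n$, when it exists. For two Hamiltonians differing by a bounded operator, self-adjointness gives
$$
g_y(x)=\overline{g_x(y)},\qquad g_y(x)-g'_y(x)=\langle g_x,(H'-H)g'_y\rangle. \tag{D1}
$$
By Lemma 3(b), Fubini's theorem and translation invariance, it suffices to refute the assumption $\mu(g_0\in\mathcal X)>0$.

Under this assumption, choose $K$ such that $\{|V_0|\le K,\ g_0\in\mathcal X\}$ has positive measure. On this event $g_0(0)\ne0$ almost everywhere, by Appendix B. Choose $\varphi$ with $\varphi(0)\ne0$ in the support of the corresponding distribution of $g_0$ in $\ell^2$. Put $\rho=|\varphi(0)|/100$, and call a site $n$ *good* if
$$
|V_n|\le K,\qquad g_n\in\mathcal X,\qquad\|g_n-U_n\varphi\|<\rho .
$$
Then $\mu(0\text{ is good})>0$. Fix $L$ such that $|\varphi(n)|<\rho$ and $|\langle U_{2n}\varphi,\varphi\rangle|\le\|\varphi\|^2/10$ for all $|n|>L$.

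**Number of good pairs.** Let $N$ count the good sites in $|n|\le R/2$, so that $\int N\,d\mu\ge cR^d$. The event $N>0$ forces $|t|\le K+\max_{|n|\le R}|\varepsilon_n|$. By (A1) it has measure at most $CR^h$. Cauchy–Schwarz gives $\int N^2d\mu\ge cR^{2d-h}$, and translation invariance then yields
$$
\sum_{|n|\le R}\mu(0,n\text{ are good})\ge cR^{d_{\rm eff}}. \tag{D2}
$$

**Coupling of a good pair.** Let $|n|>L$ and fix all variables except $j_n=\overline{j_{-n}}$. Suppose that $0$ and $n$ are both good for two values of $j_n$ differing by $\Delta$. By (D1),
$$
|g_0(n)-g_0'(n)|=|n|^{-a}\left|\Delta\langle g_n,U_ng_0'\rangle+\overline\Delta\langle g_n,U_{-n}g_0'\rangle\right|\ge\tfrac12|n|^{-a}|\Delta|\,\|\varphi\|^2 .
$$
Hence the values of $j_n$ for which both sites are good and $|g_0(n)|<\theta|n|^{-a}$ form a set of diameter $O(\theta)$. By (A1), this event has $\mu$-measure at most $C\theta|n|^{-h}$.

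Next write $V=V^\circ+se_n$ by Lemma 1. The variance of $s$ does not depend on $n$. The Gaussian variable $V_n^\circ-V_0^\circ$ is independent of $s$ and has variance at least $c|n|^{2h}$ for large $|n|$. Thus
$$
\mu(|V_0|,|V_n|\le K,\ |s|>M)\le C|n|^{-h}\,\mathbb P(|s|>M).
$$

Let $\mathcal A_n$ be the event that $0$ and $n$ are good, $|g_0(n)|\ge\theta|n|^{-a}$, and $|s|\le M$. Choose $\theta$ and $b$ small and $M$ large. Then (D2) and (A1) give, for large $R$,
$$
\sum_{bR\le|n|\le R}\mu(\mathcal A_n)\ge cR^{d_{\rm eff}}. \tag{D3}
$$
All remaining sums in this appendix run over $bR\le|n|\le R$.

**First moment of the resonances.** Start from a configuration in $\mathcal A_n$ and put $\gamma=g_n(n)$. This number is real and within $\rho$ of $\varphi(0)$. Adding $x\ne-1/\gamma$ to $V_n$ produces the solutions
$$
g_n^x=\frac{g_n}{1+x\gamma},\qquad g_0^x=g_0-x\,g_0(n)\,g_n^x,\qquad g_0^x(n)=\frac{g_0(n)}{1+x\gamma}.
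$$
If $0<|x+1/\gamma|\le\delta_R$, the new configuration belongs to the event $\mathcal R_n$ defined, for suitable constants $K'$ and $c_1>0$, by the following conditions:

- $|V_0|\le K$, $|V_n|\le K'$, and $g_0,g_n\in\mathcal X$;
- $|g_n(n)|\ge1/\delta_R$, and $|g_n(m)|\le|g_n(n)|/4$ whenever $|m-n|>L$;
- $|g_0(n)|\ge c_1R^{-\kappa}$.

The new values of $s$ fill, up to one point, an interval of length $2\delta_R$ in a fixed bounded set. There the density of $s$ is bounded below. Consequently $\mu(\mathcal R_n)\ge c\,\delta_R\,\mu(\mathcal A_n)$, and (D3) gives
$$
\sum_n\mu(\mathcal R_n)\ge c. \tag{D4}
$$

**Second moment.** Let $|n-m|>L$. On $\mathcal R_n\cap\mathcal R_m$, the matrix $\mathcal G=(g_y(x))_{x,y\in\{n,m\}}$ satisfies $|\det\mathcal G|\ge\frac{15}{16}|g_n(n)g_m(m)|$. The diagonal entries of $\mathcal G^{-1}$ are therefore at most $2\delta_R$ in modulus.

Write $V=V^\circ+s_1e_n+s_2e_m$ and fix $V^\circ$. For two points $s,s'$ of $\mathcal R_n\cap\mathcal R_m$, Eq. (D1) gives
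$$
{\rm diag}(s'-s)=\mathcal G'^{-1}-\mathcal G^{-1}.
$$
The event thus confines $s$ to a square of side $4\delta_R$.

The Gaussian density $\omega$ of $s$ satisfies $\omega(s+y)\omega(s-y)=\omega(s)^2e^{-y\cdot\Gamma y}$, and $\Gamma$ is bounded uniformly in $n,m$. Hence $\omega(s)\le C\int_{|y|_\infty\le1}\omega(s+y)\,dy$. Together with (A1), this gives
$$
\mu(\mathcal R_n\cap\mathcal R_m)\le C\delta_R^2\,\mu\big(|V_0|\le K;\ |V_n|,|V_m|\le K'+1\big)\le C\delta_R^2R^{-h}|n-m|^{-h}.
$$
The same argument with one site gives $\mu(\mathcal R_n)\le C\delta_RR^{-h}$, which handles the pairs with $|n-m|\le L$. Summing, we obtain $\sum_{n,m}\mu(\mathcal R_n\cap\mathcal R_m)\le C$.

By (D4) and Cauchy–Schwarz, $\mu(\bigcup_n\mathcal R_n)\ge c$. Thus, for all large $R$,
$$
\mu\Big(|V_0|\le K,\ g_0\in\mathcal X,\ \max_{bR\le|n|\le R}|g_0(n)|\ge c_1R^{-\kappa}\Big)\ge c .
$$
But $\{|V_0|\le K\}$ has finite measure. By the definition of $\mathcal X$ and dominated convergence, the left side tends to zero. This is the required contradiction. ∎

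## Appendix E: Absence of absolutely continuous spectrum on the critical line

Let $a=d_{\rm eff}$ and condition on $J$, which is bounded, translation invariant and satisfies (3). By Appendix D, it only remains to exclude absolutely continuous spectrum. Suppose that it is present with positive probability.

Call a site $n$ *open* if $|V_n|\le K$ and $\liminf_{\eta\downarrow0}{\rm Im}(V+J-i\eta)^{-1}_{nn}>1/K$. Our assumption implies $\mu(0\text{ is open})>0$ for some $K$.

We work with $\mathbb Q=\mathbb P_\tau$, $\tau=R^h$, which satisfies $\mathbb Q\le R^{-h}\mu$. We will choose $L\ge4$ first, then $R$ large, and then $\eta$ small. Only constants with the subscript $L$ depend on $L$.

**Number of open sites.** Let $N(V)$ count the open sites in $|n|\le R/2$. For such $n$,
$$
\mu(|V_n|\le K,\ |t|>MR^h)\le2K\,\mathbb P(|\varepsilon_n|>MR^h-K),
$$
which is small for large $M$. On $|t|\le MR^h$ we have $\mathbb Q\ge cR^{-h}\mu$. Hence $\mathbb E_{\mathbb Q}N\ge cR^{d_{\rm eff}}$. By (A1), $\mathbb E_{\mathbb Q}N^2\le CR^{2d_{\rm eff}}$. The Paley–Zygmund inequality gives $c_0>0$ such that
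$$
\mathbb Q(N\ge3c_0R^{d_{\rm eff}})\ge6c_0. \tag{E1}
$$

**Raising a thick barrier.** Put $f=\chi_{2R}$ and write $V=V^\circ+sf$ by Lemma 1. The variance of $s$ is of order $R^{2h}$. Define
$$
V'=V+M_LR^h(1-\chi_R),\qquad V''=V'+MR^hf .
$$
Let $\mathcal B$ be the event that $V''\ge R^h$ on $|n|\le3LR$. By (A1), we can choose $M$, independently of $L$, and then $M_L$, so that $\mathcal B\cap\{|s|\le MR^h\}$ has probability at least $1-c_0$.

The first shift hardly changes $N$. Indeed, approximate the event $\{0\text{ is open}\}$, up to $\mu$-measure $\zeta$, by an event depending on finitely many $V_n$. Let $\tilde N$ count its translates in $|n|\le R/2$. Then $\mathbb E_{\mathbb Q}|N-\tilde N|\le C\zeta R^{d_{\rm eff}}$, and $\tilde N(V')=\tilde N(V)$ for large $R$. Markov's inequality and Lemma 1(b) give, for small $\zeta$,
$$
\mathbb Q\big(|N(V')-N(V)|>c_0R^{d_{\rm eff}}\big)\le C\zeta+C_L\zeta^{1/2}\le c_0 .
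$$

Now set
$$
u(V)={\rm tr}\,f\,{\rm Im}(V+J-i\eta)^{-1},\qquad\lambda=c_0R^{d_{\rm eff}}/K .
$$
We have $\liminf_{\eta\downarrow0}u\ge N/K$. Combining this with (E1) gives, for small $\eta$,
$$
\mathbb Q\big(\mathcal B,\ |s|\le MR^h,\ u(V')\ge\lambda\big)\ge2c_0. \tag{E2}
$$

**Leakage through the barrier.** We use spectral averaging (see [16]) in the following form. For self-adjoint $H$, bounded $g\ge0$ and any vector $v$,
$$
\int{\rm Im}\,\langle v,g^{1/2}(H+xg-i\eta)^{-1}g^{1/2}v\rangle\,dx\le\pi\|v\|^2 .
$$
This follows from the Herglotz representation: for ${\rm Im}\,x<0$ the matrix element is analytic, has nonnegative imaginary part, and is bounded by $\|v\|^2/|{\rm Im}\,x|$.

Let $\Psi=\sqrt\eta\,(V''+J-i\eta)^{-1}$, so that $\Psi\Psi^*={\rm Im}(V''+J-i\eta)^{-1}$. Apply spectral averaging and Lemma 1, first with $g=1_{\{n\}}$ and then with $g=1-\chi_{LR}$. This gives
$$
\mathbb E_{\mathbb Q}(\Psi\Psi^*)_{nn}\le C,\qquad\mathbb E_{\mathbb Q}\|T\Psi\|_{\rm HS}^2\le C(LR)^{-h}\|T\|_{\rm HS}^2 \tag{E3}
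$$
for every deterministic $T$ with $T=T1_{|n|>2LR}$.

For a finite set $S$, put $z(S)^2=\mathbb E_{\mathbb Q}\big[1_{\mathcal B}\|1_S\Psi\|_{\rm HS}^2\big]$. We have $\|(V''+J)\Psi\|\le\sqrt\eta$. Suppose that $S\subset\{|n|\le3LR\}$, $S'\supset\{|n|\le2LR\}$ and $\eta|S|\le1$. Writing $V''\Psi=(V''+J)\Psi-J\Psi$ and using (E3), we obtain
$$
R^hz(S)\le1+\|J\|\,z(S')+C(LR)^{-h/2}\,\|1_SJ(1-1_{S'})\|_{\rm HS}. \tag{E4}
$$

Take $p=\lceil d/h\rceil$ and $S_q=\{|n|\le(2+q/p)LR\}$. Since $d-a=h$, Eqs. (3) and (E4) give
$$
z(S_q)\le CR^{-h}z(S_{q+1})+C_LR^{-h/2}.
$$
By (E3), $z(S_p)\le C_LR^{d/2}$. Iteration yields $z(S_0)\le C_L$.

Now apply (E4) to $S=\{|n|\le4R\}$ and $S'=S_0$. Here the squared Hilbert–Schmidt norm is at most $CR^d(LR)^{d-2a}$. Therefore
$$
R^hz(S)\le C_L+CR^{h/2}L^{-d_{\rm eff}/2}.
$$
For large $R$ it follows that $\mathbb E_{\mathbb Q}[1_{\mathcal B}\,u(V'')]\le CL^{-d_{\rm eff}}R^{-h}$. By Markov's inequality and (E2), the event
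$$
\mathcal E=\big\{|s|\le MR^h,\quad u(V')\ge\lambda,\quad u(V'')\le CL^{-d_{\rm eff}}R^{-h}\big\}
$$
has probability at least $c_0$, for a suitable $C$ independent of $L$.

**Narrowness of the resonances.** Fix $V^\circ$ and regard $u(V')$ as a function $u(s)$. Then $u(V'')=u(s+MR^h)$.

On the support of $f$, the matrix $\mathcal G=f^{1/2}(V'+J-i\eta)^{-1}f^{1/2}$, taken at $s=0$, has positive definite imaginary part. The resolvent identity gives
$$
u(s)={\rm Im\,tr}\,(\mathcal G^{-1}+s)^{-1}=\sum_ju_j(s),\qquad u_j(s)=\frac{\gamma_j}{(s-x_j)^2+\gamma_j^2},
$$
with $\gamma_j>0$ and at most $CR^d$ terms. For $|s-s'|\le D$, the triangle inequality gives
$$
u_j(s)\le2u_j(s')+\frac{2D^2u_j(s')}{(s-x_j)^2}.
$$
Suppose that $u(s')\le\lambda/4$. Then $u(s)\ge\lambda$ forces $\sum_j4D^2u_j(s')/[\lambda(s-x_j)^2]\ge1$. Since $\int\min(1,\beta^2/x^2)\,dx=4\beta$ for $\beta>0$,
$$
\big|\{s:|s-s'|\le D,\ u(s)\ge\lambda\}\big|\le8D\sum_j\sqrt{u_j(s')/\lambda}\le CD\sqrt{R^d\,u(s')/\lambda}. \tag{E5}
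$$

If $\mathcal E$ contains a point $s_0$ of this line, apply (E5) with $s'=s_0+MR^h$ and $D=3MR^h$. The condition $u(s')\le\lambda/4$ holds for large $R$. The values of $s$ in $\mathcal E$ therefore have total length at most $CR^hL^{-d_{\rm eff}/2}$.

The density of $s$ is at most $CR^{-h}$, so
$$
c_0\le\mathbb Q(\mathcal E)\le CL^{-d_{\rm eff}/2}.
$$
This is false for large $L$. Hence there is no absolutely continuous spectrum, which completes the proof of Theorem 2. ∎
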